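# Sharp convergence rates for polynomial approximations of the interface in the Stefan problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stefan problem, Shape optimization, Polynomial approximation, Lower bound, Divergent series, Borel summation

## Abstract

The shape optimization method of Lujano and Tausch for the one dimensional Stefan problem can represent the interface by a polynomial of degree $N$, and its refinement strategy then assumes exponential convergence. We determine the actual rates for an initially empty melt and a nonnegative flux that is positive at $t=0$. For an analytic flux the best possible error is at most $\exp(-(\gamma+o(1))N^{2/3})$, with an explicit $\gamma$. This rate is exact whenever a certain Stokes constant is nonzero, which we prove for constant flux and for every analytic, completely monotone flux. In particular, the classical power series of the interface for constant flux diverges. If the flux switches once between two analytic functions, the exact rate is $\exp(-(\sigma+o(1))N^{1/2})$, with an explicit $\sigma$. Near-minimizers of the exactly evaluated shape functional have the same exact rates.

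## 1. Introduction

Lujano and Tausch [1] compute the position $R(t)$ of a melting front by minimizing the mismatch in the Stefan condition over a finite dimensional space of curves. In two of their three experiments the curves are polynomials. The first has the flux $e^t$ and the interface $R(t)=t$, so there is no approximation error. In the second, a constant flux is switched off. There the degree is raised by a fixed amount whenever the time step is halved, on the assumption that $R$ is analytic. This paper determines how fast such a method can converge.

Two groups of earlier results bear on the question. The first concerns positive times. The interface is analytic for $t>0$ if the data are analytic, see Friedman [2], Rubinstein, Fasano and Primicerio [3] and, for several space dimensions, Prüss, Saal and Simonett [4]. A polynomial approximation on $[0,T]$ also depends on the onset of melting, where the domain is a single point, and on the times at which the flux is switched.

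The second group concerns expansions at $t=0$. For unit flux the expansion

$$R(t)\sim t-\frac12t^2+\frac56t^3-\frac{17}{8}t^4+\frac{827}{120}t^5-\cdots \tag{1.1}$$

goes back to Evans, Isaacson and MacDonald [5]. Convergence has been asserted for related series, for example by Tao [6] for a radiation boundary condition, which we do not consider. On the other hand, divergent but Borel summable series are familiar for Cauchy problems, both for the heat equation [7,8] and for nonlinear equations [9]. We are not aware of an earlier determination of the growth of the coefficients in (1.1).

We normalize the nonnegative flux by $f(0)=1$ and write $E_N$ for the error of best uniform approximation of $R$ on $[0,T]$ by polynomials of degree $N$. For analytic $f$ we show that the Taylor coefficients of $R$ at zero satisfy

$$a_{n+1}=\big(S(f)+o(1)\big)\Big(-\frac4{\pi^2}\Big)^n n!\,n^{\frac32+\frac{\pi^2}4(1-f'(0))}.$$

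The Stokes constant $S(f)$ is positive if the derivatives of $f$ at zero alternate in sign, with zeros allowed. Thus (1.1) diverges for every $t\ne0$. Moreover, $S$ has only finitely many zeros on the segment joining the unit flux to any other normalized analytic flux. Whenever $S(f)\neq0$,

$$\lim_{N\to\infty}\frac{\log E_N}{N^{2/3}}=-3\Big(\frac{\pi^2}{4T}\Big)^{1/3}.$$

If instead $f$ switches from one analytic function to a different one at a single time $t_0\in(0,T)$, then

$$\lim_{N\to\infty}\frac{\log E_N}{N^{1/2}}=-\frac{R(t_0)}{(4t_0(T-t_0))^{1/4}}.$$

These limits constrain every method that returns a polynomial, whatever quadrature or optimizer it uses. They imply that the refinement strategy in the second experiment of [1] has asymptotic order zero in the time step.

Several tools are borrowed. The change of variables in Section 3 is a Lagrangian coordinate transformation, see [12], and the contraction argument in a weighted convolution algebra follows Costin and Tanveer [9]. The idea of spreading divergence from one example along complex lines is used in dynamics by Pérez-Marco [13]. The integral equation in Section 4 is of the classical type in [14, Chapter 8]. Subexponential decay of Chebyshev coefficients for functions with known essential singularities, and its derivation by contour integrals, is also classical [10,11]. Our contribution is to locate these singularities in the Stefan problem, to compute their strength, and to prove that they are present.

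## 2. Mathematical formulation

The temperature $U$ and the interface $R$ satisfy

$$\begin{aligned}
U_t&=U_{xx}, &&0<x<R(t),\ 0<t\le T,\\
U_x(0,t)&=-f(t),\\
U(R(t),t)&=0,\qquad R'(t)=-U_x(R(t),t), &&R(0)=0.
\end{aligned}\tag{2.1}$$

We assume $f\ge0$ and $f(0)=1$. Any positive value of $f(0)$ is reduced to this case by using $f(0)x$ and $f(0)^2t$ as variables. We consider two classes of fluxes.

**(A)** The function $f$ is real analytic on the closed interval $[0,T]$.

**(B)** For some $t_0\in(0,T)$ we have $f=f_-$ on $[0,t_0)$ and $f=f_+$ on $(t_0,T]$, where $f_\pm$ are real analytic on the respective closed intervals. For some integer $\ell\ge0$ and some $\kappa\ne0$,

$$(f_+-f_-)(t_0+\tau)=\kappa\,\tau^\ell/\ell!+O(\tau^{\ell+1}).$$

We use the standard solvability theory [15,16]. For such fluxes (2.1) has a unique classical solution. The interface belongs to $C[0,T]\cap C^1(0,T]$, is nondecreasing, and is positive for $t>0$. The temperature is continuous and nonnegative, and $U_x$ is bounded away from $t=0$.

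Let $X_N$ be the set of polynomials $r$ of degree at most $N$ with $r(0)=0$ and $r>0$ on $(0,T]$. The state $u$ associated with $r$ is the bounded solution of

$$u_t=u_{xx}\quad(0<x<r(t)),\qquad u_x(0,t)=-f(t),\qquad u(r(t),t)=0 .$$

By the maximum principle it is positive in the interior and tends to zero as $t\to0$. The shape functional of [1] is

$$J(r)=\frac12\int_0^T\big[r'(t)+u_x(r(t),t)\big]^2\,dt .$$

We study the quantities

$$E_N=\min_{\deg p\le N}\|R-p\|_{L^\infty(0,T)},\qquad J_N=\inf_{r\in X_N}J(r).$$

Throughout, we write

$$\lambda=\frac{\pi^2}{4},\qquad \gamma=3\Big(\frac\lambda T\Big)^{1/3},\qquad \sigma=\frac{R(t_0)}{(4t_0(T-t_0))^{1/4}},\qquad Q(t)=\int_0^tf(s)\,ds,$$

where $\sigma$ is defined in case (B). Generic constants may depend on $f$ and $T$.

## 3. Lagrangian formulation

This section concerns small times and applies to both (A) and (B). The enthalpy between $x$ and the interface is

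$$m(x,t)=\int_x^{R(t)}\big(1+U(x',t)\big)\,dx'.$$

In terms of $m$, problem (2.1) reads

$$m_t=m_{xx},\qquad m(0,t)=Q(t),\qquad m(R(t),t)=0,\qquad m_x(R(t),t)=-1.$$

Since $m_x<0$, there is an inverse function $x=X(m,t)$. It satisfies $X_{mm}=X_m^2X_t$ on the known domain $0<m<Q(t)$. We substitute $\xi=m/Q$ and $X=Q\,(1-\xi+w(\xi,t))$ and obtain

$$w_{\xi\xi}=Q\,(1-w_\xi)^2\big[f\,(1+w-\xi w_\xi)+Qw_t\big],\qquad w_\xi(0,t)=w(1,t)=0. \tag{3.1}$$

The original unknowns are

$$R(t)=Q(t)\big(1+w(0,t)\big),\qquad U=\frac{w_\xi}{1-w_\xi}. \tag{3.2}$$

These steps are reversible. A real solution $w\in C^\infty([0,\delta];C^2[0,1])$ of (3.1) with $w(\cdot,0)=0$ gives a classical solution of (2.1) for small times, and hence the unique one.

Set $A=Q^2/t^2-1$, $B=Qf$ and $Z=t^2w_t$. Then $A=f'(0)t+O(t^2)$ and $B=t+O(t^2)$, and (3.1) becomes

$$w_{\xi\xi}-Z=B+\big[(1+A)(1-w_\xi)^2-1\big]Z+B\big[(1-w_\xi)^2(1+w-\xi w_\xi)-1\big]. \tag{3.3}$$

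Apart from its first term, the right side is a sum of monomials of degrees two to four in $A,B,w,w_\xi,Z$, with bounded coefficients depending on $\xi$.

### 3.1. Continuation to complex times

**Lemma 3.1.** *There is $\delta>0$ such that the following hold for every $0<\mu<\lambda$.*

*(i) We have $w\in C^\infty([0,\delta];C^2[0,1])$, with Taylor series $\sum_{n\ge1}w_n(\xi)t^n$ at zero, and $\|w_n\|_{C^2}\le C_\mu n!\,\mu^{-n}$.*

*(ii) The interface extends continuously to the half disc $|t|\le\delta$, $\operatorname{Im}t\ge0$, and holomorphically to its interior. The extension satisfies $|\operatorname{Im}R(-s)|\le C_\mu e^{-\mu/s}$ for $0<s\le\delta$.*

**Proof.** Fix $0<\epsilon<1/4$ and consider the star-shaped domain

$$D=\{|\zeta|<\lambda-\epsilon\}\cup\{|\arg\zeta|<\pi-\epsilon\}.$$

For holomorphic functions $\hat h:D\to C[0,1]$ and $\nu>0$ define

$$\|\hat h\|_\nu=\frac{2\pi}{\nu}\sup_{\zeta\in D}\,(1+\nu^2|\zeta|^2)\,e^{-\nu|\zeta|}\,\|\hat h(\zeta)\|_\infty .$$

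The functions of finite norm form a Banach algebra under the convolution $\int_0^\zeta\hat g(\zeta')\hat h(\zeta-\zeta')\,d\zeta'$, because

$$\int_{\mathbb R}\frac{dy}{(1+y^2)(1+(x-y)^2)}=\frac{2\pi}{4+x^2}.$$

The Borel transform $t^n\mapsto\zeta^{n-1}/(n-1)!$ turns products into convolutions and $t^2\partial_t$ into multiplication by $\zeta$. The transforms $\hat A$ and $\hat B$ are entire functions of exponential type. Their norms are therefore $O(1/\nu)$ as $\nu\to\infty$.

Given $\hat h$, let $\hat w$ solve

$$\hat w_{\xi\xi}-\zeta\hat w=\hat h,\qquad \hat w_\xi|_{\xi=0}=\hat w|_{\xi=1}=0.$$

With $k=\sqrt\zeta$, the Green's function of this problem is

$$-\frac{\cosh\big(k\min(\xi,\xi')\big)\,\sinh\big(k(1-\max(\xi,\xi'))\big)}{k\cosh k}.$$

Its poles $\zeta=-(2j+1)^2\lambda$ lie outside $\overline D$. For large $\zeta\in D$ it is bounded by $C|k|^{-1}e^{-c|k||\xi-\xi'|}$, and its $\xi$-derivative by $Ce^{-c|k||\xi-\xi'|}$. Hence the norms of $\hat w$, $\hat w_\xi$, $\hat w_{\xi\xi}$ and $\hat Z=\zeta\hat w$ are at most $C_\epsilon\|\hat h\|_\nu$.

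The transform of (3.3) is now a fixed point equation for $\hat h$. On the ball $\|\hat h\|_\nu\le\nu^{-1/2}$ its right side has norm $O(\nu^{-1})$ and Lipschitz constant $O(\nu^{-1/2})$. For large $\nu$ there is a unique fixed point in this ball, and by symmetry it is real for real $\zeta$. The Laplace integrals

$$w(\xi,t)=\int_0^{e^{i\psi}\infty}e^{-\zeta/t}\,\hat w(\xi,\zeta)\,d\zeta,\qquad |\psi|<\pi-\epsilon,\quad \operatorname{Re}\frac{e^{i\psi}}t>\nu, \tag{3.4}$$

solve (3.1) and continue one another analytically as $\psi$ varies.

For $\psi=0$ and $t>0$ we have $w=t\int_0^\infty e^{-y}\hat w(\xi,ty)\,dy$. Cauchy's estimates in a strip around the positive axis allow repeated differentiation up to $t=0$, and give $w_n=\partial_\zeta^{n-1}\hat w(\cdot,0)$. Thus $w$ corresponds to the solution of (2.1). Cauchy's estimate on $|\zeta|=\lambda-2\epsilon$ proves (i), since $\epsilon$ is arbitrary.

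For $0\le\arg t\le\pi$ we take $\psi=\min(\arg t,\pi-2\epsilon)$. This defines the extension to a half disc, with $w=O(|t|)$. At $t=-s$ we replace the part $|\zeta|\le\lambda-2\epsilon$ of the ray by a segment of the negative axis followed by a circular arc. The segment contributes a real number. The arc and the rest of the ray contribute $O(\exp(-(\lambda-2\epsilon)\cos(2\epsilon)/s))$. The extensions obtained from different $\epsilon$ agree near zero, so (3.2) gives (ii). ∎

### 3.2. Taylor coefficients

Let $a_n=R^{(n)}(0)/n!$ and

$$\beta=\frac32+\lambda\big(1-f'(0)\big).$$

**Theorem 3.2.** *Assume (A) or (B).*

*(i) The limit $S(f)=\lim_{n\to\infty}(-\lambda)^na_{n+1}/(n!\,n^\beta)$ exists and is finite.*

*(ii) If $(-1)^kf^{(k)}(0)\ge0$ for all $k$, then $S(f)>0$, and $(-1)^na_{n+1}\ge(n-1)!\,\lambda^{-n}$ for every $n\ge1$.*

*(iii) The function $s\mapsto S(1+s(f-1))$ extends to an entire function that is not identically zero. In particular, it has finitely many zeros in $[0,1]$.*

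**Proof.** (i) Write $w_n=(-\lambda)^{-n}n!\,z_n$. For functions with $z'(0)=z(1)=0$ we use the norm $\|z\|=\|z''\|_{L^2(0,1)}$, which dominates $\|z\|_\infty$ and $\|z'\|_\infty$. With these boundary conditions the first two eigenvalues of $-d^2/d\xi^2$ are $\lambda$ and $9\lambda$, and the first eigenfunction is $\phi=\cos(\pi\xi/2)$. Hence

$$\lambda\|z\|_{L^2}\le\|z\|,\qquad\text{and}\qquad \lambda\|z\|_{L^2}\le\tfrac19\|z\|\quad\text{if }z\perp\phi. \tag{3.5}$$

Fix $\alpha\in\mathbb R$, and suppose that $\|z_j\|\le Kj^\alpha$ for $j\le n$, where $K\ge1$. We claim that

$$-\frac1\lambda z_{n+1}''=z_n-\frac1n\Big[(\xi+2)z_n'+\lambda\big(f'(0)-2\xi\big)z_{n-1}\Big]+O(Kn^{\alpha-2}), \tag{3.6}$$

with a constant independent of $\xi$, $K$ and $n$.

To see this, compare the coefficients of $t^{n+1}$ in (3.3). The left side gives $w_{n+1}''-nw_n$. A monomial on the right gives products of coefficients whose indices are positive and sum to $n+1$. The index $n$ occurs only in the quadratic monomials

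$$(A-2w_\xi)Z+B\big(w-(\xi+2)w_\xi\big).$$

Since $w_1'=\xi$ and $Z$ has no linear term, the products with an index $n$ are

$$\big(f'(0)-2\xi\big)(n-1)w_{n-1}+w_n-(\xi+2)w_n'$$

and a term containing the coefficient $B_n$. The coefficients $B_n$ and $B_{n+1}$ grow at most exponentially, so they belong to the remainder.

In every other product the largest index is $j=n+1-k$ with $2\le k\le\frac34(n+1)$. We bound that factor by $CKn^\alpha j!\,\lambda^{-j}$. By Lemma 3.1, each remaining factor with index $i$ is at most $C(5/4)^i\,i!\,\lambda^{-i}$. There are $O(k^2)$ products for each $k$, so their total is at most

$$CKn^\alpha\lambda^{-n}\sum_k k^2(5/4)^k\,k!\,(n+1-k)!\le CKn^{\alpha-2}\lambda^{-n}(n+1)!.$$

Here we used $\binom{n+1}k\ge(\frac{n+1}k)^k\ge(\frac{n+1}k)^2(\frac43)^{k-2}$. Division by $(-\lambda)^{-n}(n+1)!$ proves (3.6).

First take $\alpha=0$ and $K=K_n=\max(1,\|z_1\|,\dots,\|z_n\|)$. Then (3.5) and (3.6) give $K_{n+1}\le(1+C/n)K_n$. Therefore $\|z_n\|=O(n^\alpha)$ for some $\alpha$, which we choose in $\beta+\frac12+\mathbb Z$.

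Next decompose $z_n=b_n\phi+z_n^\perp$ orthogonally in $L^2$. Projecting (3.6) gives

$$\|z_{n+1}^\perp\|\le\tfrac19\|z_n^\perp\|+O(n^{\alpha-1}),\qquad b_{n+1}-b_n=O(n^{\alpha-1}).$$

Thus $\|z_n^\perp\|=O(n^{\alpha-1})$, and both $z_n$ and $z_{n-1}$ can be replaced by $b_n\phi$ inside the bracket of (3.6). We have

$$\int_0^1\phi^2=\frac12,\qquad -2\int_0^1(\xi+2)\phi\phi'=\frac52,\qquad 2\int_0^1\xi\phi^2=\frac12-\frac2{\pi^2}.$$

A second projection therefore yields $b_{n+1}=(1+\beta/n)b_n+O(n^{\alpha-2})$, that is,

$$(n+1)^{-\beta}b_{n+1}-n^{-\beta}b_n=O(n^{\alpha-\beta-2}). \tag{3.7}$$

If $\alpha>\beta+1$, summation of (3.7) shows that $\|z_n\|=O(n^{\alpha-1})$. We can thus lower $\alpha$ until $\alpha=\beta+\frac12$. Then the increments are summable and $n^{-\beta}b_n$ has a limit $S$. Since the coefficients of $Q$ grow at most exponentially, (3.2) gives

$$\frac{(-\lambda)^na_{n+1}}{n!}=z_n(0)+O(n^{\alpha-1})=b_n+O(n^{\alpha-1}).$$

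This proves (i). If $S=0$, we can sum (3.7) from infinity and continue to lower $\alpha$. Consequently

$$S(f)=0\quad\Longrightarrow\quad a_{n+1}=O(n!\,\lambda^{-n}n^{-k})\ \text{ for every }k. \tag{3.8}$$

(ii) The series $\tilde f(t)=f(-t)$ and $\tilde Q(t)=-Q(-t)$ have nonnegative coefficients. Put $v_n=(-1)^nw_n$. By (3.1) the formal series $v=\sum v_nt^n$ satisfies

$$-v_{\xi\xi}=\tilde Q\,(1-v_\xi)^2\big[\tilde f\,(1+v-\xi v_\xi)+\tilde Qv_t\big].$$

We show by induction that $v_n\ge0$ and $v_n'\le0$. This is true for $v_1=(1-\xi^2)/2$. If it holds up to $n$, every contribution to the coefficient of $t^{n+1}$ on the right is nonnegative. Keeping only the contribution of $t^2v_t$, we obtain

$$-v_{n+1}''\ge nv_n\ge0 .$$

The conditions $v_{n+1}'(0)=v_{n+1}(1)=0$ complete the induction.

Multiplication by $\phi$ and integration by parts give $\lambda\int v_{n+1}\phi\ge n\int v_n\phi$ and $\lambda\int v_1\phi=\int\phi$. Since $v_n$ is largest at $\xi=0$, it follows that $v_n(0)\ge(n-1)!\,\lambda^{-n}$. The formal identity $-R(-t)=\tilde Q(t)(1+v(0,t))$ shows that $(-1)^na_{n+1}\ge v_n(0)$. This is the stated inequality. It implies $S(f)\ge0$, and (3.8) excludes $S(f)=0$.

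(iii) Let $f_s=1+s(f-1)$ with $s\in\mathbb C$. The recursion defines $w_n$ and $a_n$ as polynomials in $s$, and $\beta$ is affine in $s$. The contraction argument and the coefficient bound in Lemma 3.1 remain valid for complex fluxes, uniformly for bounded $s$.

Fix $s_0$ and a bounded neighborhood in which $|\beta(s)-\beta(s_0)|\le\frac14$. Repeat the proof of (i) with $\alpha\in\operatorname{Re}\beta(s_0)+\frac12+\mathbb Z$. All constants are uniform in this neighborhood, and the limit is reached with error $O(n^{-1/4})$. Hence $S(f_s)$ is a locally uniform limit of entire functions. It is nonzero at $s=0$ by (ii). ∎

## 4. Integral formulation

To describe the interface near a switching time, we restart the problem at a time $t_1>0$. Let $U_1$ be $U(\cdot,t_1)$, extended evenly and by zero for $|x|>R(t_1)$. Write

$$G(x,t)=\frac{e^{-x^2/4t}}{\sqrt{4\pi t}},\qquad q(\tau)=R'(t_1+\tau),\qquad \rho(\tau)=R(t_1)+\int_0^\tau q(s)\,ds .$$

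The temperature, extended in the same way, solves $U_t-U_{xx}=2f\delta_0-R'(\delta_R+\delta_{-R})$. The mean of its two one-sided derivatives at the interface is $-R'/2$. Duhamel's formula and the jump relation therefore give $q=\Phi q$, where

$$\begin{aligned}
\Phi q(\tau)={}&-2\int_{\mathbb R}G(\rho(\tau)-y,\tau)\,U_1'(y)\,dy-4\int_0^\tau G_x(\rho(\tau),\tau-s)\,f(t_1+s)\,ds\\
&+2\int_0^\tau\big[G_x(\rho(\tau)-\rho(s),\tau-s)+G_x(\rho(\tau)+\rho(s),\tau-s)\big]q(s)\,ds .
\end{aligned}\tag{4.1}$$

Conversely, a continuous real solution of $q=\Phi q$ gives a solution of the Stefan problem, for either sign of the flux. Indeed, the corresponding potential has zero initial and Neumann data in $x>\rho(\tau)$, and so vanishes there.

**Lemma 4.1.** *Under (A), $R$ is analytic on $(0,T]$. Under (B), its restrictions $R_-$ to $(0,t_0]$ and $R_+$ to $(t_0,T]$ are analytic, including at the right endpoints. Moreover, $R_+(t_0+\tau)$ extends holomorphically to a sector $0<|\tau|<\delta$, $|\arg\tau|<\pi/3$, and there is $C_0\ne0$ such that*

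$$\Delta(\tau):=(R_+-R_-)(t_0+\tau)=C_0\,\tau^{2\ell+5/2}\exp\Big(-\frac{R(t_0)^2}{4\tau}\Big)\big(1+o(1)\big) \tag{4.2}$$

*uniformly as $\tau\to0$ in the sector.*

**Proof.** In (4.1) use the analytic continuation of the flux that applies just after $t_1$. Let $K=1+5\sup_{t\ge t_1}|U_x|$. We consider holomorphic functions $q$ on the sector with $|q|\le K$, and integrate along the segment $[0,\tau]$. The substitution $s=\tau s'$ shows that $\Phi q$ is holomorphic.

We estimate the terms for small $\delta$. With $\eta=R(t_1)-y$,

$$\operatorname{Re}\frac{(\rho(\tau)-y)^2}{\tau}\ge\frac{\eta^2}{4|\tau|}-5K^2|\tau| .$$

Thus the first term in (4.1) is bounded by $5\|U_1'\|_\infty$, and its derivative with respect to $\rho(\tau)$ is $O(|\tau|^{-1/2})$. At the argument $\rho(\tau)-\rho(s)=O(|\tau-s|)$ we have $G_x=O(|\tau-s|^{-1/2})$ and $G_{xx}=O(|\tau-s|^{-3/2})$. The other two arguments are close to $R(t_1)$ and $2R(t_1)$, and there $G_x$ and $G_{xx}$ are bounded.

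A change of $q$ of size $\varepsilon$ changes $\rho(\tau)$ by at most $\varepsilon|\tau|$ and $\rho(\tau)-\rho(s)$ by at most $\varepsilon|\tau-s|$. It follows that $|\Phi q|\le K$ and

$$|\Phi q(\tau)-\Phi\tilde q(\tau)|\le C|\tau|^{1/2}\sup_{(0,\tau]}|q-\tilde q|. \tag{4.3}$$

Hence $\Phi$ has a holomorphic fixed point. By (4.3) on the real axis, it agrees with $R'(t_1+\tau)$ for as long as the chosen flux applies. The radius $\delta$ stays bounded below as $t_1$ increases to a given positive time. This proves the assertions on analyticity. It also shows that the continuation of $R_-$ beyond $t_0$ solves the Stefan problem with flux $f_-$.

Now take $t_1=t_0$. Let $\Phi_\pm$ be the operators with fluxes $f_\pm$, whose fixed points are $q_\pm(\tau)=R_\pm'(t_0+\tau)$. Set $F=\Phi_+q_--\Phi_-q_-$ and $\rho=R_-(t_0+\tau)$. The substitution $\tau-s=\tau/(1+y)$ gives

$$F(\tau)=\frac{\rho\,e^{-\rho^2/4\tau}}{\sqrt{\pi\tau}}\int_0^\infty\frac{e^{-\rho^2y/4\tau}}{\sqrt{1+y}}\,(f_+-f_-)\Big(t_0+\frac{\tau y}{1+y}\Big)\,dy .$$

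The integral equals $\kappa\tau^\ell(4\tau/\rho^2)^{\ell+1}(1+O(|\tau|))$. With $a=R(t_0)^2/4$ we obtain

$$F(\tau)=C_1\tau^{2\ell+1/2}e^{-a/\tau}\big(1+O(|\tau|)\big),\qquad C_1\ne0 .$$

By (4.3), the difference $d=q_+-q_-$ satisfies $|d(\tau)-F(\tau)|\le C|\tau|^{1/2}\sup_{(0,\tau]}|d|$. Hence $\sup_{(0,\tau]}|d|\le2\sup_{(0,\tau]}|F|$ for small $\tau$. Since $|\tau^{2\ell+1/2}e^{-a/\tau}|$ increases along each ray of the sector, we conclude that $d=F\,(1+O(|\tau|^{1/2}))$. Integration along the ray gives (4.2) with $C_0=C_1/a$. ∎

By Cauchy's estimates, all derivatives of $\Delta$ tend to zero as $\tau\downarrow0$. Together with Lemma 3.1 this shows that $R\in C^\infty[0,T]$ in both cases.

## 5. Discretization of the interface

### 5.1. Best approximation

Let $t(\theta)=T(1-\cos\theta)/2$, and let $T_k$ be the Chebyshev polynomials. We expand

$$R(t)=\frac{c_0}2+\sum_{k\ge1}c_kT_k\Big(1-\frac{2t}T\Big),\qquad c_k=\frac2\pi\operatorname{Re}\int_0^\pi R(t(\theta))\,e^{ik\theta}\,d\theta .$$

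Orthogonality and truncation give

$$\frac12\sup_{k>N}|c_k|\le E_N\le\sum_{k>N}|c_k|. \tag{5.1}$$

**Theorem 5.1.** *Under (A), $\limsup_{N\to\infty}N^{-2/3}\log E_N\le-\gamma$. If in addition $S(f)\ne0$, then*

$$\lim_{N\to\infty}N^{-2/3}\log E_N=-\gamma .$$

**Proof.** For small $y_0>0$, Lemmas 3.1 and 4.1 allow us to replace the path $[0,\pi]$ by the polygon through $0$, $iy_0$, $\pi+iy_0$ and $\pi$. The upper edge contributes $O(e^{-ky_0})$. On the right edge $R(t(\theta))$ is real, so that integral is purely imaginary. Therefore

$$c_k=-\frac2\pi\int_0^{y_0}\operatorname{Im}R\big(-T\sinh^2(y/2)\big)\,e^{-ky}\,dy+O(e^{-ky_0}). \tag{5.2}$$

For every $\mu<\lambda$ the integrand is bounded by $C_\mu\exp(-4\mu/(Ty^2)-ky)$. The minimum of $4\mu/(Ty^2)+ky$ is $3(\mu k^2/T)^{1/3}$. Hence, for every $\epsilon>0$,

$$|c_k|\le C_\epsilon\exp\big(-(1-\epsilon)\gamma k^{2/3}\big). \tag{5.3}$$

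This proves the upper bound. It also allows us to differentiate the Chebyshev series term by term.

For $n\geq1$ the coefficient of $t^n$ in $T_k(1-2t/T)$ is $(-4/T)^n\prod_{j=0}^{n-1}(k^2-j^2)/(2n)!$. Thus

$$|a_n|\le\frac{(4/T)^n}{(2n)!}\,\Sigma_n,\qquad \Sigma_n=\sum_{k\ge1}k^{2n}|c_k| .$$

If $S(f)\ne0$, Theorem 3.2 gives $|a_n|^{1/n}\sim n/(e\lambda)$. By Stirling's formula,

$$\Sigma_n^{1/(3n)}\ge\big(1+o(1)\big)\frac{3n}{e\gamma}. \tag{5.4}$$

Suppose that the lower bound fails. Then there is $\omega>1$ such that $E_N\le\exp(-\omega^4\gamma N^{2/3})$ for infinitely many $N$. For such $N$ put

$$n=\big\lceil\omega\gamma N^{2/3}/3\big\rceil,\qquad x_k=\frac{\gamma k^{2/3}}{3n},\qquad I=(1/\omega,\omega).$$

If $N$ is large and $x_k\in I$, then $k>N$ and $k^{2/3}\le\omega^3N^{2/3}$. For these indices (5.1) gives $|c_k|\le2\exp(-\omega\gamma k^{2/3})$. For all other indices we use (5.3).

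We write $k^{2n}=(3nx_k/\gamma)^{3n}$ and separate the summable factor $\exp(-\epsilon\gamma k^{2/3})$ from each term. This yields

$$\Sigma_n\le C_\epsilon\Big(\frac{3n\vartheta}\gamma\Big)^{3n},\qquad \vartheta=\max\Big\{\sup_{x\in I}xe^{-(\omega-\epsilon)x},\ \sup_{x>0,\,x\notin I}xe^{-(1-2\epsilon)x}\Big\}.$$

The function $xe^{-x}$ attains its maximum $1/e$ only at $x=1$. Hence $\vartheta<1/e$ for small $\epsilon$, which contradicts (5.4). ∎

**Theorem 5.2.** *Under (B) there are $c,C>0$ such that, for all large $N$,*

$$c\,N^{-\ell-2}e^{-\sigma\sqrt N}\le E_N\le C\,N^{-\ell-3/2}e^{-\sigma\sqrt N}.$$

**Proof.** Let $\theta_0\in(0,\pi)$ satisfy $t(\theta_0)=t_0$. We cut the rectangle from the previous proof along the segment $\theta=\theta_0+e^{i\pi/4}y$, $0\le y\le\sqrt2y_0$. For small $y_0$, Lemmas 3.1 and 4.1 allow us to apply Cauchy's theorem to $R_-$ in the left part and to $R_+$ in the right part. The terms in (5.2) still obey the bound (5.3), so

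$$c_k=\frac2\pi\operatorname{Re}I_k+O\big(e^{-\gamma k^{2/3}/2}\big),$$

where

$$I_k=e^{ik\theta_0+i\pi/4}\int_0^{\sqrt2y_0}\Delta(\tau(y))\exp\big(-e^{-i\pi/4}ky\big)\,dy,\qquad \tau(y)=t(\theta_0+e^{i\pi/4}y)-t_0 .$$

Since $t'(\theta_0)=\sqrt{t_0(T-t_0)}$, we have

$$\frac{R(t_0)^2}{4\tau(y)}=e^{-i\pi/4}\frac{\sigma^2}{2y}+\text{const}+O(y).$$

By (4.2) the integrand is a nonzero constant times

$$y^{2\ell+5/2}\exp\Big(-e^{-i\pi/4}\Big(\frac{\sigma^2}{2y}+ky\Big)\Big)\big(1+\varepsilon(y)\big),$$

where $\varepsilon$ is bounded, independent of $k$, and tends to zero with $y$.

We substitute $y=\sigma\eta/\sqrt{2k}$ and apply Laplace's method at $\eta=1$. The integral of the modulus has the same order as the leading term, because $\operatorname{Re}e^{-i\pi/4}>0$. Hence $\varepsilon$ contributes a relative error $o(1)$, and

$$I_k=C_2\,k^{-\ell-2}\exp\big(ik\theta_0-(1-i)\sigma\sqrt k\big)\big(1+o(1)\big),\qquad C_2\ne0 . \tag{5.5}$$

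Summation over $k>N$ gives the upper bound. Moreover, $I_{k+1}/I_k\to e^{i\theta_0}$, which is not real. Therefore $|\operatorname{Re}I_k|+|\operatorname{Re}I_{k+1}|\ge c|I_k|$ for large $k$. Taking $k=N+1$ and using (5.1) gives the lower bound. ∎

### 5.2. Minimization of the shape functional

It remains to compare the minimization of $J$ with best approximation. The first estimate below is a form of the usual $L^1$ contraction property of the enthalpy.

**Lemma 5.3.** *Assume (A) or (B). Every $r\in X_N$ satisfies $\|r-R\|_\infty^2\le2TJ(r)$. Further, there are $\eta_0,C>0$, independent of $N$, with the following property. If $r$ is a polynomial of degree at most $N$ with $r(0)=0$ and $\eta=\|r'-R'\|_\infty\le\eta_0$, then $r\in X_N$ and $J(r)\le C\eta^2$.*

**Proof.** Extend $u$ and $U$ by zero, and put

$$g=r'+u_x(r(t),t),\qquad H(t)=|r-R|+\int_0^\infty|u-U|\,dx .$$

On an interval where $r>R$, the difference $u-U$ is positive at $x=R$ and has zero flux at $x=0$. Since $|u-U|$ is a subsolution of the heat equation in $0<x<R$,

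$$\begin{aligned}
\frac d{dt}\int_0^R|u-U|\,dx&\le u_x(R,t)+R'+R'u(R,t),\\
\frac d{dt}\int_R^ru\,dx&=u_x(r,t)-u_x(R,t)-R'u(R,t).
\end{aligned}$$

Thus $H'\le g$. In the same way $H'\le-g$ where $r<R$, and $H'\le0$ on intervals where $r=R$. On each open interval where $R$ is analytic, $r-R$ either vanishes identically or has isolated zeros. As $H$ is continuous and $H(0)=0$, we obtain $H\le\int_0^T|g|\,dt\le\sqrt{2TJ(r)}$.

For the second assertion we need the estimate

$$|U_x+R'|+|U_t-R'^2|\le C\,\frac{|x-R|}t,\qquad R/2\le x\le R. \tag{5.6}$$

The left side vanishes at $x=R$. Away from $t=0$, (5.6) follows from boundary regularity for the heat equation, since $R$ is smooth. Near $t=0$, let $Y$ denote the square bracket in (3.1). Then

$$U_x=-\frac Y{1-w_\xi},\qquad U_t=\frac{w_{\xi t}}{(1-w_\xi)^2}-Y\,(U_x+\xi f).$$

Both expressions are uniformly Lipschitz in $\xi$ by Lemma 3.1, and $R-x\ge Q\xi/2$. This proves (5.6).

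Since $R(t)\ge ct$ and $|r-R|\le\eta t$, we have $r\ge R/2$ for small $\eta$. Let $\bar U$ equal $U$ for $x\le R$, and set

$$\bar U=-R'(x-R)+\tfrac12R'^2(x-R)^2\qquad\text{for }x>R.$$

This extension is of class $C^{2,1}$ across the interface. For $R\le x\le r$ it satisfies (5.6) and $\bar U_t-\bar U_{xx}=O(\eta)$. Whichever side of $R$ the curve $r$ lies on, it follows that

$$\bar U_x(r(t),t)=-R'+O(\eta),\qquad \frac d{dt}\bar U(r(t),t)=O(\eta).$$

The function $V=u-\bar U+\bar U(r(t),t)$ thus satisfies $V_t-V_{xx}=O(\eta)$ and $V_x(0,t)=V(r(t),t)=0$, and it tends to zero as $t\to0$. Because $r'\ge-\eta$, we have $(\partial_t-\partial_x^2)(r^2-x^2)=2rr'+2\ge1$ for small $\eta$. The maximum principle gives $|V|\le C\eta\,(r^2-x^2)$. Hence $V_x(r(t),t)=O(\eta)$, and therefore $g=O(\eta)$. ∎

**Theorem 5.4.** *Assume (B), or assume (A) and $S(f)\ne0$. Let $r_N\in X_N$ satisfy $J(r_N)\le2J_N$. Then*

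$$\log\|r_N-R\|_\infty\sim\tfrac12\log J_N\sim\log E_N\qquad(N\to\infty).$$

**Proof.** The polynomial $p_N=\sum_{k=1}^Nc_k\big(T_k(1-2t/T)-1\big)$ vanishes at zero and satisfies $\|p_N'-R'\|_\infty\le\frac2T\sum_{k>N}k^2|c_k|$. For large $N$, Lemma 5.3 gives

$$E_N\le\|r_N-R\|_\infty\le2\sqrt{TJ_N}\le C\sum_{k>N}k^2|c_k| .$$

In case (A), the logarithms of the two outer terms are asymptotically equal by (5.3) and Theorem 5.1. In case (B) the same follows from (5.5) and Theorem 5.2. ∎

## 6. Examples

### 6.1. Constant flux

For $f\equiv1$, Theorem 3.2 shows that the coefficients of (1.1) satisfy

$$a_{n+1}\sim S(1)\,(-4/\pi^2)^n\,n!\,n^{3/2+\pi^2/4},\qquad S(1)>0 .$$

The radius of convergence is zero. By (3.2) and (3.4), Borel summation still recovers the interface for small $t>0$. The best polynomial error is $\exp(-(\gamma+o(1))N^{2/3})$. The same rate, with the same $\gamma$, holds for the completely monotone fluxes $e^{-bt}$ and $(1+t)^{-b}$ with $b>0$.

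### 6.2. Perturbing the exponential flux

The test problem in [1, Section 6.1] has $f=e^t$ and $R(t)=t$, so $S(e^t)=0$. By Theorem 3.2(iii), this zero is isolated in the family

$$f(t)=(1-\epsilon)e^t+\epsilon .$$

For every sufficiently small $\epsilon>0$ the best error is therefore $\exp(-(\gamma+o(1))N^{2/3})$. Arbitrarily small entire perturbations of the test flux rule out exponential convergence.

### 6.3. Switched flux

In [1, Section 6.2] the unit flux is switched off at $t_0=1/2$. This is case (B) with $\ell=0$. The energy balance $R+\int_0^RU\,dx=Q$ gives $R(1/2)<1/2$, so

$$\sigma=\frac{R(1/2)}{(2T-1)^{1/4}}<\frac1{2(2T-1)^{1/4}} .$$

In that experiment the degree increases by four each time the number $M$ of time steps is doubled. If this pattern is continued, then $N=O(\log M)$. By Theorem 5.2 the error of the computed interface is then at least $\exp(-C\sqrt{\log M})$, which is not $O(M^{-p})$ for any $p>0$.

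To match the order $O(M^{-3/2})$ of the quadrature in [1], the degree must satisfy

$$N\ge\big(1-o(1)\big)\Big(\frac{3\log M}{2\sigma}\Big)^2 .$$

In particular, $N\ge9\sqrt{2T-1}\,\log^2M$ is necessary for large $M$. These statements are asymptotic and are compatible with the close agreement of the low degree curves reported in [1].

## 7. Conclusion

For a nonnegative flux with $f(0)>0$, we have identified two limits on the polynomial approximation of a melting front. The onset of melting restricts the exponent to order $N^{2/3}$ whenever $S(f)\ne0$, with a constant set by the first eigenvalue of the thin liquid layer. A single switch between analytic fluxes restricts it to order $N^{1/2}$, with a constant proportional to the thickness of the layer at that time. In both cases, minimizing the exactly evaluated shape functional achieves the best possible exponent and constant.

We have not analyzed how the Nyström error affects the minimizers, although the lower bounds hold regardless of it. We have also not characterized the analytic fluxes for which $R$ is analytic at $t=0$. Theorem 3.2 gives the necessary condition $S(f)=0$.
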